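\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Res}{\operatorname{Res}}

\begin{document}
\title{Sampling Saddle Points with the Witten Laplacian:\\ Exponential Quantum Speedup Begins at Index Two}
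\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ground state of the Witten Laplacian on $p$-forms defines a probability distribution that concentrates, at low temperature, on saddle points of index $p$. For $p=0$ it is the Gibbs measure, for which Leng, Ding, Chen and Lin obtained a polynomial quantum speedup. For $p=1$ it is the transition-state ensemble of chemical kinetics, and its normalizing constant is the reactive flux. We determine for which $p$ the speedup can be exponential, for bounded smooth perturbations of a quadratic saddle in $\RR^d$ with an inverse-polynomial spectral gap. For every $p$, quantum annealing along a gapped path samples the distribution and estimates its normalizing constant to \emph{relative} error, in time polynomial in the dimension and the barrier height. For $p=1$, a classical algorithm also samples it in polynomial time, with no warm start, annealing path or reaction coordinate. For every $p\ge2$, classical algorithms need $2^{\Omega(d)}$ queries even at constant error, and estimating the normalizing constant is BQP-complete.
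\end{abstract}

\noindent\textit{\textbf{Significance Statement:} Rare transitions pass through saddle points that an equilibrium sampler almost never visits. We show that one spectral condition, which need not deteriorate with the barrier height, makes saddle points of every index accessible to quantum annealing in polynomial time. For transition states and reaction rates, the same condition yields polynomial-time classical algorithms. With one more unstable direction, the problem captures the full power of quantum computation.}

\section*{Introduction}
The overdamped Langevin dynamics
\begin{equation}\label{eq:langevin}
\ud Z_t=-\nabla V(Z_t)\,\ud t+\sqrt2\,\ud\mathcal B_t
\end{equation}
spends most of its time near local minima of $V\colon\RR^d\to\RR$, but its long-time behavior is decided at saddle points. Here $\mathcal B_t$ is a Brownian motion and the inverse temperature $\beta$ is absorbed into $V$. Saddles of index one are the transition states between wells, and they fix the reaction rates~\cite{Kramers,BEGK,EVE}. Saddles of index two separate competing reaction channels. Both are exponentially rare at low temperature, so even a perfect Gibbs sampler does not find them efficiently.

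Leng, Ding, Chen and Lin~\cite{LDCL} prepare the amplitude encoding of the Gibbs measure as the ground state of the Witten Laplacian on functions. Given a warm start and a discretization assumption, they use $\tO(\sqrt{dC_{\rm PI}})$ gradient queries, where $C_{\rm PI}$ is the Poincar\'e constant. Classical samplers are also polynomial in $C_{\rm PI}$~\cite{CELSZ}, so the gain is polynomial. Among their closing proposals, one is to apply the method to the Witten Laplacian on $1$-forms, whose ground state encodes a non-Gibbs distribution that seems hard to reach classically. Another is to look for super-quadratic speedups in non-logconcave sampling.

Forms of positive degree are a natural place to look. On them the Witten Laplacian has a matrix-valued potential, so the particle methods that simulate it must average vectors that can cancel~\cite{TK,LP,PP}. Its gap can also stay open as the barriers grow. By contrast, $C_{\rm PI}$ is exponential in the barrier height, and the quantum algorithm of~\cite{KAMW} estimates reactive fluxes only to additive error.

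In this work we treat all degrees, and we locate the boundary between polynomial and exponential speedup (Table~\ref{tab}). The operator-level method extends to every index and computes exponentially small fluxes to relative error (Theorem~\ref{thm:1}). At index one, the case proposed in~\cite{LDCL}, its advantage is at most polynomial, because we can give a polynomial-time classical algorithm (Theorem~\ref{thm:2}). From index two on, its advantage over \emph{every} classical algorithm is exponential (Theorem~\ref{thm:3}). Appendix~\ref{app:related} compares these results with earlier work.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Index}&\textbf{Algorithm}&\textbf{Platform}&\textbf{Extra input}&\textbf{Queries}\\\hline
$p=0$&Leng et al.~\cite{LDCL}&Quantum&warm start&$\tO(\sqrt{d/g})$\\
every $p$&Theorem~\ref{thm:1}&Quantum&warm start&$\tO(G/\sqrt g)$\\
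every $p$&Theorem~\ref{thm:1}&Quantum&gapped path&$\tO(BG/\sqrt g)$\\\hline
$p=0$&Langevin~\cite{CELSZ}&Classical&none&polynomial\\
$p=1$&Theorem~\ref{thm:2}&Classical&none&polynomial\\
$p\ge2$&any (Theorem~\ref{thm:3})&Classical&gapped path&$2^{\Omega(d)}$\\\hline
\end{tabular}
\caption{Sampling from the ground state of the Witten Laplacian on $p$-forms with gap $g$. The bounds $B,G$ are defined in~\eqref{eq:adm}. The first row assumes constant smoothness. In the last row all parameters are polynomial in $d$.}
\label{tab}
\end{table}

\subsection*{Saddle potentials}
Write $z=(y,x)\in\RR^p\times\RR^{d-p}$. Let $\gamma$ be the standard Gaussian density in any dimension, and let $\Phi$ be the normal distribution function. Define $V_0$ by $e^{-V_0}=\gamma(x)/\gamma(y)$, so that $V_0=\frac12|x|^2-\frac12|y|^2+\text{const}$. We call $V=V_0+W$ \emph{admissible} if $W$ is smooth and
\begin{equation}\label{eq:adm}
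|W|\le B,\qquad|\nabla W|\le G,\qquad\|\nabla^2V\|\le L,
\end{equation}
with known $B,G,L\ge1$. A query returns $W(z)$ and $\nabla W(z)$. No convexity is assumed, and the splitting into $y$ and $x$ constrains $V$ only at infinity. Cooling an admissible $U$ to $\beta U(z/\sqrt\beta)$ multiplies $B$ by $\beta$ and $G$ by $\sqrt\beta$. For $p=1$ this is Kramers' setting of a barrier between a reactant valley ($y\to-\infty$) and a product valley ($y\to+\infty$). Remark~\ref{rem:wells} relates it to confining double wells.

\section*{Operator-Level Sampling of Saddle Points}
\subsection*{Witten Laplacian on forms}
Let $c_j^\dagger=\ud z_j\wedge$ act on differential forms. Following Witten~\cite{Witten}, put
\[
\ud_V=e^{-V/2}\,\ud\,e^{V/2}=\sum_jc_j^\dagger\left(\partial_j+\tfrac12\partial_jV\right),\qquad\LL=\ud_V+\ud_V^\dagger,
\]
\[
\HH=\LL^2=-\Delta+\tfrac14|\nabla V|^2+\tfrac12\sum_{i,j}\partial_i\partial_jV\,[c_i^\dagger,c_j].
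\]
For admissible $V$, the kernel of $\HH$ is spanned by one real normalized $p$-form $\psi$ (Lemma~\ref{lem:hodge}). Our target is the probability density
\[
\sigma(z)=|\psi(z)|^2 .
\]
The last term of $\HH$ has norm at most $dL/2$, so $\EE_\sigma|\nabla V|^2\le2dL$. For the cooled potential this says that the mean of $|\nabla U|^2$ is at most $2dL/\beta$. If $U$ is a Morse function, the mass settles on critical points of index $p$ as $\beta\to\infty$~\cite{Witten,HS}.

The role of the partition function is played by the \emph{capacity}
\begin{equation}\label{eq:cap}
\ZZ=\min_{\theta\in\cC}\int|\theta|^2e^{-V},\qquad
\cC=\Big\{p\text{-forms }\theta\in L^2(e^{-V}):\ \ud\theta=0,\ \int\theta_{1\dots p}(y,x)\gamma(x)\,\ud y\,\ud x=1\Big\}.
\end{equation}
The minimizer satisfies $\sigma=|\theta|^2e^{-V}/\ZZ$. For $p=0$ it is the constant $1$, and $\sigma$ is the Gibbs measure. For $p=1$ it is $\ud q$, where the \emph{committor} $q(z)$ is the probability that~\eqref{eq:langevin} started at $z$ ends in the product valley. Then $\sigma\propto|\nabla q|^2e^{-V}$ is the transition-state ensemble of~\cite{KTP}, and $\ZZ$ is the reactive flux. Dividing the flux by the partition function of the reactant well gives the rate constant~\cite{BEGK,EVE}.

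Let $\Gap(V)$ be the least nonzero eigenvalue of $\HH$ on $p$-forms, and let $g\le1$ be a known lower bound for it. Roughly, a large gap at $p=1$ means that there is one reaction channel and no long-lived intermediate. The channel may be curved and the barrier may be arbitrarily high (Remark~\ref{rem:gap}). A \emph{gapped path} is a smooth family $V_s=V_0+W_s$, $0\le s\le1$, with $W_0=0$, $W_1=W$ and $|\partial_sW_s|\le B$, whose members all satisfy~\eqref{eq:adm} and have gap at least $g$. Every member can be queried.

\subsection*{Quantum algorithm}
The algorithm has three steps.
\begin{enumerate}
\item Precondition $\LL$ with the exactly solvable operator belonging to $V_0$. The result is bounded and has the same kernel, so singular value thresholding can reflect about $\psi$.
\item Anneal from the Gaussian ground state of $V_0$. The ground state moves at speed at most $B/2$ whatever the gap, so $\Or(B)$ stages suffice.
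\item Measure the position. To obtain the capacity, integrate the exact identity $\partial_s\log\ZZ_s=-\EE_{\sigma_s}\partial_sW_s$.
\end{enumerate}

\paragraph{Complexity analysis.}
After preconditioning, the query count no longer depends on the spatial resolution. We can therefore choose a resolution fine enough to prove convergence, and no discretization assumption is needed. The price is a gate count polynomial in $1/\epsilon$.

\begin{thm}[Informal]\label{thm:1}
For every $p$, given a gapped path, a quantum algorithm samples $\sigma$ to total variation error $\epsilon$ with $\tO(BG/\sqrt g)$ queries. It estimates $\ZZ$ to relative error $\epsilon$ with $\tO(B^2G/(\epsilon\sqrt g))$ queries. From a warm start, sampling takes $\tO(G/\sqrt g)$ queries and no path. All gate counts are polynomial.
\end{thm}
The formal version is Theorem~\ref{thm:1f} in Appendix~\ref{app:quantum}. The capacity can be as small as $e^{-B}$, while the cost is polynomial in $B$.

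\section*{Classical Sampling of Transition States}
\subsection*{Committor-biased Langevin dynamics}
Let $p=1$. Running~\eqref{eq:langevin} estimates $q$ to additive error. This is not enough to evaluate $\log\sigma$, since $|\nabla q|$ can be exponentially small. We work instead with the coordinate
\[
r=\Phi^{-1}(q)
\]
and run Langevin dynamics in the potential $V+r^2$. For the quadratic saddle we have $r=y$, and the bias exactly reverses the unstable direction. The main observation is that this bias works for every admissible potential (Proposition~\ref{prop:poincare}):
\begin{equation}\label{eq:key}
C_{\rm PI}\big(e^{-V-r^2}\big)\le\frac1g+\frac L{g^2}.
\end{equation}
Neither the dimension nor the barrier height appears.

\subsection*{Classical algorithm and complexity analysis}
Under the biased dynamics, $r$ is an Ornstein--Uhlenbeck process whose clock runs at speed at most $L$. A trajectory started near $q=1/2$ therefore stays, with high probability, where $q$ and $1-q$ are at least inverse polynomial. There the bias can be estimated by shooting trajectories of~\eqref{eq:langevin}. A final rejection step, which accepts with probability at least $g/L$, turns the biased equilibrium into $\sigma$.

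\begin{thm}[Informal]\label{thm:2}
For $p=1$, a classical algorithm samples $\sigma$ to total variation error $\epsilon$ in time $\poly(d,B,G,L,1/g,1/\epsilon)$. It uses only gradient queries and the gap of $V$ itself. Given a gapped path, it also estimates $\ZZ$ to relative error $\epsilon$ in polynomial time.
\end{thm}
The formal version is Theorem~\ref{thm:2f} in Appendix~\ref{app:classical}.

\section*{Exponential Quantum Speedup at Index Two}
The classical algorithm relies on the minimizer of~\eqref{eq:cap} being the differential of a probability. Closed $2$-forms have no such positivity. A form in $\cC$ sends unit flux through every $y$-plane, but the flux through a small disk can have either sign.

We use these signed fluxes as the amplitudes of a quantum circuit, with the orthants of $x$ indexing the basis states. Where $W$ is low, the minimizer must be small. A low region shaped like a tube around a disk forces the flux through that disk to be nearly constant along the tube. A low region shaped like a plane with holes forces the fluxes through the holes to sum nearly to one. These two rules suffice to express any quantum circuit.

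\begin{thm}[Informal]\label{thm:3}
Fix $p\ge2$, and consider potentials with $0\le W\le\Or(\log d)$ and $G,L\le\poly(d)$. For them the linear path $V_0+sW$ is gapped, so the quantum algorithm runs in polynomial time. Any classical algorithm that samples $\sigma$ to total variation error $1/10$, or estimates $\ZZ$ within a factor $2$, needs $2^{\Omega(d)}$ queries. For explicitly given potentials, estimating $\ZZ$ is BQP-complete.
\end{thm}
The formal version is Theorem~\ref{thm:3f} in Appendix~\ref{app:hard}.

\section*{Discussion}
Under a spectral gap promise, the operator-level method has an exponential advantage precisely when the index is at least two. This advantage does not come from faster mixing: for every $p$, the density $\sigma$ has Poincar\'e constant at most $1/g$, by~\eqref{eq:P1}. It comes from the fact that the density is defined only implicitly by $V$.

The results have three limitations. The separation concerns non-Gibbs distributions, and gives no super-quadratic speedup for the Gibbs measure itself. The hard potentials are built from circuits and have barriers of only logarithmic height; we make no claim that molecular potentials are hard. Finally, our capacity estimates need a gap along a whole path, although classical sampling at index one does not.

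The size of the polynomial speedup at index one remains open. The quantum cost scales as $g^{-1/2}$, while~\eqref{eq:key} scales as $g^{-2}$ before the cost of shooting is counted. We have not optimized the classical algorithm and have no matching lower bound.

\newpage
\appendix
\begin{center}{\huge Appendices}\end{center}

\section{Mathematical Preliminaries on the Witten Complex}
\paragraph{Notation.}
We write $\langle\alpha,\alpha'\rangle_V=\int\alpha\cdot\alpha'\,e^{-V}$, with norm $\|\cdot\|_V$. Inner products without a subscript are unweighted. The first-order operators $\ud$, $\ud_V$ and $\LL$ have their maximal domains, for which compactly supported smooth forms are a core. Accuracies satisfy $\epsilon\le1/2$. Classical algorithms may use real arithmetic and Gaussian or uniform random variables. The quantum algorithms and the reductions need only inverse-polynomial precision.

We have $\LL=\LL_0+K$, where $\LL_0$ belongs to $V_0$ and
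\[
K=\tfrac12\sum_j\partial_jW\,(c_j^\dagger+c_j),\qquad K^2=\tfrac14|\nabla W|^2,\qquad\|K\|\le G/2 .
\]
With the annihilation operators $a_j=\partial_j+z_j/2$,
\begin{equation}\label{eq:free}
\LL_0=\sum_{j>p}(c_j^\dagger a_j+c_ja_j^\dagger)-\sum_{j\le p}(c_j^\dagger a_j^\dagger+c_ja_j),\qquad
\HH_0=\sum_ja_j^\dagger a_j+\sum_{j>p}c_j^\dagger c_j+\sum_{j\le p}c_jc_j^\dagger .
\end{equation}
Thus $\HH_0$ is diagonal in the Hermite basis and has spectrum $\{0,1,2,\dots\}$. Its kernel is spanned by $\psi_0=e^{-V_0/2}\theta_0$, where $\theta_0=\gamma(y)\,\ud y_1\wedge\dots\wedge\ud y_p$.

\begin{lem}\label{lem:hodge}
Let $V$ be admissible. Then $\cC=\theta_0+\ran\ud$, and $\ker\HH$ is spanned by $\psi=e^{-V/2}\theta/\sqrt\ZZ$, where $\theta$ minimizes~\eqref{eq:cap}. Moreover
\begin{equation}\label{eq:gap}
\Gap(V)=\min_{k\in\{p-1,p\}}\ \inf_{\alpha}\ \frac{\|\ud\alpha\|_V^2}{\dist_V(\alpha,\ker\ud)^2},
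\end{equation}
where $\alpha$ ranges over non-closed $k$-forms in the domain of $\ud$.
\end{lem}
\begin{proof}
As a bounded perturbation of $\LL_0$, the operator $\LL$ is self-adjoint with compact resolvent. Hence $L^2=\ker\HH\oplus\ran\ud_V\oplus\ran\ud_V^\dagger$, with closed ranges. Multiplication by $e^{V/2}$ turns $\ud_V$ into $\ud$ on $L^2(e^{-V})$. It identifies $\ker\HH$ with the orthogonal complement of $\ran\ud$ in $\ker\ud$.

Since $W$ is bounded, these last two spaces do not depend on $W$. The case $W=0$ gives $\ker\ud=\RR\theta_0\oplus\ran\ud$, and the constraint in~\eqref{eq:cap} reads $\langle\theta,\theta_0\rangle_{V_0}=1$. So $\cC=\theta_0+\ran\ud$, and the minimizer is the element of $\cC$ orthogonal to $\ran\ud$. Finally, the nonzero eigenvalues of $\HH$ on $p$-forms are the squared nonzero singular values of $\ud$ in degrees $p-1$ and $p$. This is~\eqref{eq:gap}.
\end{proof}

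The next lemma is Dodziuk's comparison argument~\cite{Dod} with weights.

\begin{lem}[Stability of the gap]\label{lem:stab}
Let $V,V'$ be admissible, and let $\Psi$ be a diffeomorphism with $\|D\Psi\|,\|D\Psi^{-1}\|\le\kappa$. Suppose $\Psi$ pushes $e^{-V}\ud z$ forward to $e^{-V'-w}\ud z$, where $\sup w-\inf w\le b$. Then $\Gap(V)\ge e^{-b}\kappa^{-4p-2}\Gap(V')$. In particular, $\Gap(V_0+W)\ge e^{-(\sup W-\inf W)}$.
\end{lem}
\begin{proof}
Pullback by $\Psi$ commutes with $\ud$. For a $k$-form $\alpha$, the ratio $\|\Psi^*\alpha\|_V^2/\|\alpha\|_{V'}^2$ lies between $\kappa^{-2k}e^{-\sup w}$ and $\kappa^{2k}e^{-\inf w}$. Apply~\eqref{eq:gap}.
\end{proof}

\begin{rem}\label{rem:gap}
Let $p=1$ and $W=\Gamma w(y)$, where $\Gamma\ge0$ and $w\ge0$ is a smooth bump with $yw'(y)\le0$. Then $(\partial_y^2-\partial_yV\,\partial_y)\gamma(y)\le-\gamma(y)$, so the $y$-part of $\HH$ is at least $1$ on functions. Separation of variables gives $\Gap(V)\ge1$ for every $\Gamma$, while $\ZZ=(\int\gamma e^{\Gamma w}\ud y)^{-1}=e^{-\Omega(\Gamma)}$. Now bend this potential by a compactly supported, volume-preserving diffeomorphism with $\kappa\le\poly(d)$, and add a perturbation of size $\Or(\log d)$. By Lemma~\ref{lem:stab}, the gap remains inverse polynomial. Theorem~\ref{thm:2} applies without knowledge of the bending.
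\end{rem}

\begin{lem}[Transport along a path]\label{lem:path}
Let $V_s=V_0+W_s$ be any smooth admissible family with $|\partial_sW_s|\le B$. Then
\[
\|\psi_s-\psi_t\|\le\tfrac B2|s-t|,\qquad\partial_s\log\ZZ_s=-\EE_{\sigma_s}\partial_sW_s .
\]
\end{lem}
\begin{proof}
The difference $\theta_t-\theta_s$ of the minimizers lies in $\ran\ud$, so $\langle\theta_s,\theta_t\rangle_{V_s}=\ZZ_s$. The same holds with $s$ and $t$ exchanged. Put $u=(W_t-W_s)/2$ and $v=\frac12\log(\ZZ_s/\ZZ_t)$. The two identities become
\[
\langle\psi_s,e^{\pm u}\psi_t\rangle=e^{\pm v}.
\]
Adding them gives $\langle\psi_s,\cosh(u)\psi_t\rangle\ge1$, and hence $\|\psi_s-\psi_t\|^2\le2(\cosh\|u\|_\infty-1)$. Subdividing $[s,t]$ proves the first claim. Subtracting them gives $\langle\psi_s,\sinh(u)\psi_t\rangle=\sinh v$. Divide by $t-s$ and let $t\to s$.
\end{proof}

Suppose $W_0=0$, so that $\ZZ_0=1$. Draw $j$ uniformly from $\{0,\dots,M-1\}$ and then $Z\sim\sigma_{j/M}$. Since $\|\sigma_s-\sigma_t\|_1\le B|s-t|$, the lemma gives
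\begin{equation}\label{eq:TI}
X:=M\,(W_{(j+1)/M}-W_{j/M})(Z)\in[-B,B],\qquad|\EE X+\log\ZZ_1|\le B^2/M .
\end{equation}

\section{Related works}\label{app:related}
\paragraph{Quantum sampling.}
Thresholding a first-order factor of the Witten Laplacian is the method of~\cite{LDCL}. Olivucci et al.~\cite{Oli} prove a polynomial quantum--classical separation for continuous Gibbs sampling. Kharazi et al.~\cite{KAMW} estimate a finite-time reactive flux at a cost inversely proportional to the additive error, so relative accuracy for an exponentially small flux is exponentially expensive. Leng, Wu, Wu and Zheng~\cite{LWWZ} obtain a (sub)exponential oracle separation for continuous optimization by adiabatic Schr\"odinger evolution. The tools in Appendix~\ref{app:quantum} are known: preconditioning~\cite{TAWL}, singular value transformation~\cite{GSLW}, annealing~\cite{WA} and amplitude estimation~\cite{BHMT}. Lemma~\ref{lem:path}, a version of thermodynamic integration for forms, is what makes them applicable.

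\paragraph{Rare events.}
Estimating committors by shooting is standard in transition path sampling~\cite{BCDG}, and so are error-function models of the committor~\cite{Peters}. Kang, Trizio and Parrinello~\cite{KTP} sample $|\nabla q|^2e^{-V}$ using a bias built from a learned committor. Particle methods for the Witten Laplacian on $1$-forms originate in~\cite{TK} and are developed in~\cite{LP,PP}; the last of these proves fast relaxation of the underlying PDE. We know of no earlier algorithm for this ensemble whose total cost is proved polynomial under a gap assumption alone. Bravyi, Gosset and Liu~\cite{BGLiu} show that a gap can give a classical sampler for a ground-state distribution when amplitude ratios are computable. Inequality~\eqref{eq:P1} is a continuous analogue of their gap comparison. Amplitude ratios are not available here, and Proposition~\ref{prop:poincare} is what removes the need for them.

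\paragraph{Hardness.}
Encoding a circuit in a linear system goes back to~\cite{HHL}. Ding, Kyng, Probst Gutenberg and Zhang~\cite{DKPZ} reduce sparse linear systems to boundary operators of $2$-complexes, using punctured surfaces joined by tubes. Our tubes and plates adapt that idea. The closest result to Theorem~\ref{thm:3} is due to Leditto~\cite{Led}, who proves BQP-completeness for Hodge Laplacian linear systems on succinctly described complexes, in every fixed degree at least two. See~\cite{CC,GSK} for other hard problems about harmonic forms. In those works the complex is part of the input. Here the space is flat $\RR^d$, the input is one scalar function, the state is canonical, and hardness holds for position samples at constant error.

\section{Operator-Level Sampling of Saddle Points: Details}\label{app:quantum}
\subsection{Preconditioning}
Put $\mathcal R=(\HH_0+G^2)^{-1/2}$ and $\lambda=\sqrt g/(3G)$. Let $A=\mathcal R\LL_0+\mathcal RK$, restricted to $p$-forms.

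\begin{lem}\label{lem:pre}
We have $\|A\|\le3/2$, $A\psi=0$, and $\|A\phi\|\ge\lambda\dist(\phi,\mathbb C\psi)$ for every $p$-form $\phi$.
\end{lem}
\begin{proof}
The first two claims are immediate. The identity
\[
(\LL+iG)^{-1}=\big(I-(\LL+iG)^{-1}K\big)(\LL_0+iG)^{-1}
\]
gives $\|(\LL+iG)^{-1}v\|\le\frac32\|\mathcal Rv\|$. Take $v=\LL\phi$, with $\phi\perp\psi$ in the domain of $\LL$. The square of the left side is $\langle\phi,\HH(\HH+G^2)^{-1}\phi\rangle\ge g\|\phi\|^2/(2G^2)$. The claim follows by density.
\end{proof}

\subsection{Spatial discretization and block-encoding}
\begin{lem}\label{lem:disc}
Let $0<\eta\le\lambda/16$ and $N=\lceil G^2/\eta^2\rceil$, and let $\Pi$ be the spectral projection of $\HH_0$ onto $[0,N]$. With two queries and $\poly(d,G,L,1/\eta)$ gates one can block-encode, with normalization $\Or(1)$, a matrix $\widetilde A$ acting on the $p$-forms in $\ran\Pi$ that has the following properties. Its least singular value is at most $\lambda/4$, and the others are at least $3\lambda/4$. Its lowest right singular vector $\widetilde\psi$ satisfies $\dist(\widetilde\psi,\mathbb C\psi)\le6\eta/\lambda$.
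\end{lem}
\begin{proof}
For each coordinate we store a Hermite degree at most $N$ and one fermionic qubit. The projection $\Pi$ commutes with $\LL_0$ and $\mathcal R$, and its range is spanned by basis states. By~\eqref{eq:free}, $\LL_0\Pi$ is an explicit $d$-sparse matrix. Applying a polynomial approximation of $t/\sqrt{t^2+G^2}$ to it~\cite{GSLW} encodes $\mathcal R\LL_0\Pi$ with normalization $\Or(1)$ and no queries. The operator $G\mathcal R$ is a diagonal contraction.

It remains to encode $\Pi K\Pi/G$. Approximate the first $N+1$ Hermite functions by orthonormal step functions on a grid of mesh at most $\delta$, so that the resulting isometry $J$ is within $\delta$ of the inclusion into $L^2(\RR)$. A grid with $\poly(N,1/\delta)$ cells suffices, so $J$ has a circuit of that size. The map $J^{\otimes d}$ is within $d\delta$ of the inclusion. On the grid, replace $K$ by its value at the cell center, with error at most $L\sqrt d\,\delta$. At a given point, $K$ is $\frac12|\nabla W|$ times a unitary $\sum_jn_j(c_j^\dagger+c_j)$ with $|n|=1$. This unitary is conjugate to $c_1^\dagger+c_1$ by $d-1$ Givens rotations. One query computes $\nabla W$ and a second erases it.

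For inverse-polynomial $\delta$, the product and sum of these encodings give $\widetilde A$ with $\|\widetilde A-\Pi A\Pi\|\le\eta$. Since $\LL_0\psi=-K\psi$, the truncation errors are
\[
\|(1-\Pi)A\Pi\|=\|(1-\Pi)\mathcal RK\Pi\|\le\frac G{2\sqrt N}\le\frac\eta2,\qquad
\|(1-\Pi)\psi\|\le\frac{\|\LL_0\psi\|}{\sqrt N}\le\frac\eta2 .
\]
Thus $\|\widetilde A-A\Pi\|\le2\eta$. Testing with $\Pi\psi$ shows that the least singular value is at most $4\eta$. For a unit $p$-form $\phi\in\ran\Pi$, Lemma~\ref{lem:pre} gives $\|\widetilde A\phi\|\ge\lambda\dist(\phi,\mathbb C\psi)-2\eta$. This proves the other two claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}
\begin{thm}\label{thm:1f}
Let $V$ be admissible with $\Gap(V)\ge g$. There are quantum algorithms using $\poly(d,B,G,L,1/g,1/\epsilon)$ gates that do the following.
\begin{enumerate}
\item Given a gapped path, sample $\sigma$ to total variation error $\epsilon$ with $\Or(BGg^{-1/2}\log^2(B/\epsilon))$ queries.
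\item Given a gapped path, estimate $\log\ZZ$ to error $\epsilon$, with probability at least $2/3$, with $\Or(B^2Gg^{-1/2}\epsilon^{-1}\log^2(B/\epsilon))$ queries.
\item Given copies of a state in the Hermite basis that has constant overlap with $\psi$, sample $\sigma$ to error $\epsilon$ with $\Or(Gg^{-1/2}\log^2(1/\epsilon))$ queries.
\end{enumerate}
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:disc} with $\eta$ a small constant multiple of $\lambda\epsilon/B$. Singular value thresholding~\cite{GSLW} implements the projection onto $\widetilde\psi$, or a phase shift on $\widetilde\psi$, to error $\delta$ with $\Or(\lambda^{-1}\log(1/\delta))$ queries. Given $\widetilde\psi$, apply $J^{\otimes d}$, measure the cell, and output a uniform point of that cell. The output has density $|J^{\otimes d}\widetilde\psi|^2$, which is within $\Or(\eta/\lambda)$ of $\sigma$ in total variation. Attempting the projection on $\Or(\log(1/\epsilon))$ warm starts proves part 3.

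For part 1, divide the path into $\lceil B\rceil$ equal stages. The initial state $\psi_0$ is a basis state. By Lemma~\ref{lem:path}, consecutive ground states have overlap at least $7/8$, so their discretizations have overlap at least $3/4$. Fixed-point amplification~\cite{WA} maps each to the next, up to a phase and an error $\delta$, with $\Or(\log(1/\delta))$ phase shifts. Take $\delta=\Theta(\epsilon/B)$.

The same unitary procedure, controlled on $s$, prepares $\widetilde\psi_s$. It therefore produces the variable $X$ of~\eqref{eq:TI} coherently, with $M=\Or(B^2/\epsilon)$. Evaluating $X$ at cell centers is harmless for a fine enough mesh, because $X$ is $2GM$-Lipschitz in $Z$. Amplitude estimation~\cite{BHMT} finds $\EE X$ to error $\epsilon/2$ with $\Or(B/\epsilon)$ runs, each of accuracy $\Theta(\epsilon/B)$. This proves part 2.
\end{proof}

\section{Classical Sampling of Transition States: Details}\label{app:classical}
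Let $p=1$. Write $\cA=\Delta-\nabla V\cdot\nabla$ for the generator of~\eqref{eq:langevin} and $P_t$ for its semigroup. The gap enters through two inequalities. First, $\ud$ has no kernel on functions in $L^2(e^{-V})$, so~\eqref{eq:gap} gives
\begin{equation}\label{eq:P0}
g\int f^2e^{-V}\le\int|\nabla f|^2e^{-V},\qquad f\in H^1(e^{-V}).
\end{equation}
Second, let $f$ be bounded and Lipschitz. Then $\LL(f\psi)=\sum_j\partial_jf\,(c_j^\dagger-c_j)\psi$ has pointwise norm $|\nabla f||\psi|$. Hence, in fact for every $p$,
\begin{equation}\label{eq:P1}
g\operatorname{Var}_\sigma(f)\le\EE_\sigma|\nabla f|^2 .
\end{equation}

\subsection{The committor}
We use the following result of Bakry, Gentil and Ledoux~\cite{BGL}. If $\nabla^2V\succeq-L$ and $0<f<1$, then $\Phi^{-1}(P_tf)$ is Lipschitz with constant $\sqrt{L/(1-e^{-2Lt})}$. Put $q_0(z)=\Phi(y)$.

\begin{lem}\label{lem:q}
The minimizer of~\eqref{eq:cap} is $\ud q$, where the committor $q$ is smooth and $\cA q=0$. With $r=\Phi^{-1}(q)$:
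\begin{enumerate}
\item $\|q-P_tq_0\|_V\le Ge^{B/2}g^{-1}e^{-gt}$.
\item $\Phi(y-G)\le P_tq_0\le\Phi(y+G)$ for all $t\ge0$.
\item $|r-y|\le G$ and $|\nabla r|\le\sqrt L$.
\item $|\nabla q(z)-\nabla q(z')|\le8\sqrt L\,(R+G+\sqrt{2d})\,|z-z'|^{1/2}$ whenever $|z|,|z'|\le R$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $\theta_0=\ud q_0$, the minimizer is $\ud q$ with $q-q_0\in H^1(e^{-V})$. Minimality gives $\cA q=0$, so $q$ is smooth. Now $\cA q_0=-\gamma(y)\partial_yW$ has norm at most $Ge^{B/2}$. By~\eqref{eq:P0}, $q-q_0=\int_0^\infty P_s\cA q_0\,\ud s$. By Dynkin's formula, $P_tq_0-q_0$ is the same integral over $[0,t]$. This proves part 1.

Variation of constants in~\eqref{eq:langevin} gives
\begin{equation}\label{eq:y}
|e^{-t}y_t-y-N_t|\le G,\qquad N_t=\sqrt2\int_0^te^{-s}\,\ud\mathcal B^1_s\sim\mathcal N(0,1-e^{-2t}).
\end{equation}
Since $\EE\,\Phi(e^t(c+N_t))=\Phi(c)$ for every constant $c$, part 2 follows.

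The functions $P_tq_0$, $t\ge1$, are uniformly Lipschitz by the cited result, so they converge to $q$ locally uniformly. Passing to the limit gives part 3. By~\eqref{eq:y}, $|y_t|\to\infty$ with probability at least $\Phi(-G)$ from every starting point, and hence almost surely. Thus $q=\lim_tP_tq_0$ is the committor.

For part 4, let $F=\Delta q=\nabla V\cdot\nabla q$, so that $|F|\le\sqrt L(|z|+G)$. Write $q=e^\Delta q-\int_0^1e^{t\Delta}F\,\ud t$ and put $M=\sqrt L(R+G+\sqrt{2d})$. On the ball of radius $R$, differentiating the Gaussian kernel and applying Cauchy--Schwarz gives $|\nabla e^{t\Delta}F|\le Mt^{-1/2}$ and $\|\nabla^2e^{t\Delta}F\|\le Mt^{-1}$. So $\nabla e^{t\Delta}F$ is $\frac12$-H\"older with constant $\sqrt2Mt^{-3/4}$. Likewise $\nabla e^\Delta q$ has constant $\sqrt2$. Integrate in $t$.
\end{proof}

\begin{rem}\label{rem:wells}
Let $U$ be any potential, such as a confining double well, that equals $V$ on $\{|y|\le R\}$, where $R>G$. Its usual capacity between $\{y\le-R\}$ and $\{y\ge R\}$ is the minimum of $\int|\nabla f|^2e^{-U}$ over functions $f$ equal to $0$ and $1$ on these sets. Each such $\ud f$ of finite energy lies in $\cC$. Conversely, clipping $q$ to $[a,1-a]$ with $a=\Phi(G-R)$ and rescaling gives such an $f$. Hence this capacity lies between $\ZZ$ and $(1-2a)^{-2}\ZZ$.
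\end{rem}

\subsection{Poincar\'e inequality for the biased measure}
Let $\ud\nu=\gamma(r)^2e^{-V}\ud z$. This is proportional to $e^{-V-r^2}\ud z$, and it is finite because $|r-y|\le G$. Let $\bar\nu$ be its normalization. Since $\nabla q=\gamma(r)\nabla r$ and $\cA q=0$,
\begin{equation}\label{eq:ids}
\ZZ\,\ud\sigma=|\nabla r|^2\,\ud\nu,\qquad\cA r=r|\nabla r|^2,\qquad\cA\big(\gamma(r)\big)=-|\nabla r|^2\gamma(r).
\end{equation}

\begin{prop}\label{prop:poincare}
The Poincar\'e constant of $\bar\nu$ is at most $1/g+L/g^2$. Moreover $\nu(\RR^d)\le\ZZ/g$, or equivalently $\EE_{\bar\nu}|\nabla r|^2\ge g$.
\end{prop}
\begin{proof}
For $f\in C_c^\infty$, apply~\eqref{eq:P0} to $f\gamma(r)$. Integrating by parts and using~\eqref{eq:ids},
\[
g\int f^2\,\ud\nu\le\int|\nabla f|^2\,\ud\nu-\int f^2\gamma(r)\,\cA\big(\gamma(r)\big)e^{-V}=\int|\nabla f|^2\,\ud\nu+\ZZ\,\EE_\sigma f^2 .
\]
As $\nu$ is finite, a cutoff extends this to bounded smooth $f$ with bounded gradient. Taking $f=1$ proves the second claim. If $\EE_\sigma f=0$, then~\eqref{eq:P1} and $|\nabla r|^2\le L$ give
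\[
\ZZ\,\EE_\sigma f^2\le\frac\ZZ g\,\EE_\sigma|\nabla f|^2\le\frac Lg\int|\nabla f|^2\,\ud\nu .
\]
The first claim follows because $\operatorname{Var}_{\bar\nu}(f)\le\EE_{\bar\nu}f^2$.
\end{proof}

\subsection{Simulation with an estimated drift}
Below, ``polynomial'' means polynomial in $d,B,G,L,1/g$ and in the radii and inverse accuracies named in the statement being proved.

\begin{lem}\label{lem:euler}
Let $\ud Z=v(Z)\,\ud t+\sqrt2\,\ud\mathcal B$, with $v$ smooth and of linear growth. Suppose that $|v|\le M$ and $|v(z)-v(z')|\le M|z-z'|^{1/2}$ on a bounded open set $\Omega$. Let $\widehat Z$ be the continuously interpolated Euler scheme with step $h$ and the same initial law. At each step it uses a fresh estimate $\widehat v$ with $|\widehat v|\le M$, satisfying $\EE|\widehat v-v(z)|^2\le\eta^2$ for $z\in\Omega$. Stop both processes at time $T$ or on leaving $\Omega$. Then their path laws satisfy
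\[
\mathrm{TV}^2\le\tfrac T4\big(\eta^2+M^2(Mh+\sqrt{2dh})\big).
\]
\end{lem}
\begin{proof}
By Girsanov's theorem, the relative entropy is at most $\frac14\EE\int|\widehat v-v(\widehat Z_t)|^2\ud t$, integrated up to the stopping time. The mean displacement within one step is at most $Mh+\sqrt{2dh}$. Apply the H\"older bound and Pinsker's inequality.
\end{proof}

We also need a confinement bound. Suppose that the drift of $x_t$ differs from $-x_t$ by at most $M'$ up to a stopping time $S\le T$. It\^o's formula for $|x|^2$ and optional stopping give
\begin{equation}\label{eq:x}
\mathbb P\Big(\sup_{t\le S}|x_t|\ge R'\Big)\le\frac{\EE|x_0|^2+T(M'^2+2d)}{R'^2}.
\end{equation}

\begin{lem}[Shooting]\label{lem:shoot}
For $|z|\le R$, one can estimate $q(z)$ and $\nabla q(z)$ with mean square error $\eta^2$ in polynomial time.
\end{lem}
\begin{proof}
For $T\ge1$ the function $q-P_Tq_0$ is $\sqrt L$-Lipschitz. If its modulus exceeds $\eta$ at $z$, then it exceeds $\eta/2$ on a ball of radius $\eta/(2\sqrt L)$. This ball has $e^{-V}$-mass at least $e^{-\poly}$. By Lemma~\ref{lem:q}(1), this cannot happen for a suitable polynomial $T$. Fix such a $T$.

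Choose $\rho$ with $\Phi(-\rho)=\eta$. Let $S$ be the first multiple of $h\le1$ at which $|y_t|\ge G+\rho$, or $T$ if that is earlier. The Markov property gives $P_Tq_0(z)=\EE(P_{T-S}q_0)(Z_S)$. By Lemma~\ref{lem:q}(2), this is within $\eta$ of $\EE\,\Phi(y_S)$.

With probability $1-\eta$, the path up to time $S$ stays in a ball whose radius is polynomial and independent of $h$. For $x$ this is~\eqref{eq:x}. For $y$, apply~\eqref{eq:y} on each step. By Doob's inequality, $|N|$ exceeds a level $c$ on some step with probability at most $2(T+1)/c^2$.

Lemma~\ref{lem:euler} now simulates $\Phi(y_S)$ with bias $\Or(\eta)$, using an inverse-polynomial $h$. Averaging independent runs estimates $q(z)$ with root mean square error $\Or(\eta)$, and we rescale $\eta$. By Lemma~\ref{lem:q}(4), finite differences of such estimates, with inverse-polynomial spacing and accuracy, estimate $\nabla q(z)$.
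\end{proof}

\subsection{Proof of Theorem~\ref{thm:2}}
\begin{thm}\label{thm:2f}
Let $p=1$, and let $V$ be admissible with $\Gap(V)\ge g$. A classical algorithm samples $\sigma$ to total variation error $\epsilon$ with $\poly(d,B,G,L,1/g,1/\epsilon)$ gradient queries and arithmetic operations. Given a gapped path, a classical algorithm estimates $\log\ZZ$ to error $\epsilon$, with probability at least $2/3$, at polynomial cost.
\end{thm}
\begin{proof}
We first sample $\bar\nu$ to error $\Or(\delta)$.

\emph{Initialization.} By Lemma~\ref{lem:q}(3), $r$ vanishes somewhere on the segment $\{|y|\le G,\ x=0\}$. Estimate $q$ on a grid of spacing at most $L^{-1/2}$ in this segment, and keep the point whose estimate is closest to $1/2$. With probability $1-\delta$, it has $|r|\le1$. Let $Z_0$ be uniform in the ball of radius $L^{-1/2}$ around it, where $|r|\le2$. Since $\nu(\RR^d)\le\ZZ/g\le e^B/g$, the density of $Z_0$ with respect to $\bar\nu$ is at most $e^{\poly}$.

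\emph{Mixing.} Consider
\[
\ud Z_t=-(\nabla V+2r\nabla r)(Z_t)\,\ud t+\sqrt2\,\ud\mathcal B_t .
\]
Its drift is smooth and of linear growth, and it is reversible for $\bar\nu$. By Proposition~\ref{prop:poincare}, its $\chi^2$-divergence from $\bar\nu$ decays at rate at least $g^2/L$. So $Z_T$ is within $\delta$ of $\bar\nu$ at a polynomial time $T$.

\emph{Confinement.} Let $\cA'$ be the generator of this process. By~\eqref{eq:ids}, $\cA'r=-r|\nabla r|^2$, and therefore
\[
\cA'e^{r^2/4}=|\nabla r|^2\left(\tfrac12-\tfrac{r^2}4\right)e^{r^2/4}\le L/2 .
\]
Define $\rho>0$ by $e^{\rho^2/4}=(e+LT/2)/\delta$. By optional stopping, $|r|<\rho$ throughout $[0,T]$ with probability at least $1-\delta$. While $|r|<\rho$, we have $|y|<\rho+G$, and~\eqref{eq:x} applies with $M'=G+2\rho\sqrt L$. Hence for a polynomial $R'$, the path stays in the bounded set $\Omega=\{|r|<\rho,\ |x|<R'\}$ with probability at least $1-2\delta$.

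\emph{Simulation.} The number $e^{\rho^2}$ is polynomial. So on $\Omega$, the quantities $r=\Phi^{-1}(q)$ and $\nabla r=\nabla q/\gamma(r)$ are Lipschitz functions of $(q,\nabla q)$ with polynomial constants. By Lemma~\ref{lem:q}, the drift satisfies the hypotheses of Lemma~\ref{lem:euler} with polynomial $M$. Lemma~\ref{lem:shoot} supplies the drift estimates, after clipping the estimates of $q$, $\nabla q$ and the drift to their known ranges on $\Omega$. With inverse-polynomial $h$ and $\eta$, the Euler endpoint is within $\Or(\delta)$ of $\bar\nu$. It lies in $\Omega$ with probability $1-\Or(\delta)$.

\emph{Rejection.} Accept a sample of $\bar\nu$ with probability $|\nabla r|^2/L\le1$. By~\eqref{eq:ids}, an accepted sample has law $\sigma$. By Proposition~\ref{prop:poincare}, the acceptance probability is at least $g/L$. Make $n=\lceil(L/g)\log(2/\epsilon)\rceil$ trials and return the first accepted sample. Each trial, including its estimated acceptance step, is within $\Or(\delta)$ of an exact trial. Taking $\delta$ to be a small multiple of $\epsilon/n$ proves the first claim.

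For the second claim, average $\Or(B^2/\epsilon^2)$ copies of the variable $X$ in~\eqref{eq:TI}, each sampled to error $\Theta(\epsilon/B)$.
\end{proof}

\section{Exponential Quantum Speedup at Index Two: Details}\label{app:hard}
\subsection{From circuits to unit-sum systems}
We consider circuits on $n$ qubits with $\ell\ge1$ gates. A gate is either a Hadamard gate $H_j$ or a controlled flip $b_j\mapsto b_j\oplus f(b)$. Here $f$ is an efficiently computable function of the other bits, and it may make one oracle call. These gates are universal for BQP~\cite{Shi}. The circuit acts on the uniform superposition, which loses no generality. Let $a$ be the probability that its measured output lies in an efficiently decidable set $\mathcal F$. For $u\colon\{0,1\}^n\to\RR$, put $\|u\|^2=2^{-n}\sum_bu(b)^2$.

A \emph{unit-sum system} of size $m$ has at most $m$ unknown functions $u_k\colon\{0,1\}^n\to\RR$. Some of them are required to be independent of one bit $b_{j(k)}$. The system has at most $m$ constraints, and every unknown occurs in at least one. Constraint $c$ consists of a set $S_c$ of at most three unknowns and a set $E_c\subseteq\{0,1\}^n$. The residual is
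\[
\Res(u)=\sum_c\Big\|1_{E_c}\Big(1-\sum_{k\in S_c}u_k\Big)\Big\|^2 .
\]

\begin{lem}\label{lem:system}
Every circuit yields a unit-sum system of size $m=\Theta(n+\ell)$, with $m\ge\max(n,10)$, such that:
\begin{enumerate}
\item some assignment has $\|u_k\|\le3$ for all $k$ and $\Res(u)\le2a$;
\item every assignment has $\Res(u)=\Omega(a/m^2)$.
\end{enumerate}
Membership in each $E_c$ is decidable efficiently, with at most one oracle call.
\end{lem}
\begin{proof}
Introduce unknowns $v_0,\dots,v_\ell$. Impose $v_0=1$ everywhere and $v_\ell=0$ on $\mathcal F$. If gate $t$ acts on bit $j$, introduce unknowns $\alpha,\alpha'$ independent of $b_j$, and impose
\[
v_{t-1}=\alpha\ \text{ on }\{b_j=0\},\qquad v_{t-1}=\alpha'\ \text{ on }\{b_j=1\}.
\]
For a controlled flip, add $v_t=\alpha$ on $\{b_j=f(b)\}$ and $v_t=\alpha'$ on its complement. For a Hadamard gate, add $v_t=\alpha+\alpha'$ on $\{b_j=0\}$ and $\alpha=v_t+\alpha'$ on $\{b_j=1\}$. These equations say $v_t=\sqrt2H_jv_{t-1}$. At every second Hadamard gate, exchange $v_{t-1}$ and $v_t$ in all four equations, which gives $v_t=H_jv_{t-1}/\sqrt2$. Thus the equations say $v_t=M_tv_{t-1}$, and every product of consecutive $M_t$ has norm at most $\sqrt2$.

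Give each unknown $v$ a partner $\bar v$, with $v+\bar v=1$ everywhere. An equation $v=\sum_{k\in S}u_k$ with $|S|\le2$ then becomes $\bar v+\sum_{k\in S}u_k=1$. This produces a unit-sum system.

For part 1, solve all equations except the one on $\mathcal F$. Then $\|v_t\|\le\sqrt2$, $\|\alpha\|,\|\alpha'\|\le2$ and $a\le\|1_{\mathcal F}v_\ell\|^2\le2a$.

For part 2, suppose $\Res(u)=\varepsilon^2$. Every original equation then holds to error $\Or(\varepsilon)$, so $\|v_t-M_tv_{t-1}\|=\Or(\varepsilon)$. Hence $v_\ell$ is within $\Or(\ell\varepsilon)$ of its value in part 1. As $\|1_{\mathcal F}v_\ell\|=\Or(\varepsilon)$, we get $\sqrt a=\Or(\ell\varepsilon)$.
\end{proof}

\subsection{Construction of the potential}
Take $p=2$ and $d=n+4$. The stable variables are now written $w=(\xi,x)\in\RR^2\times\RR^n$. The variable $\xi$ selects a constraint, and the signs of $x$ select a bit string.

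Put $h=m^{-2}$, and let $\omega_1,\dots,\omega_m$ be equally spaced points on the unit circle. For $k\ne l$, the distance from $\omega_k$ to the segment $[0,\omega_l]$ is at least $\sin(2\pi/m)\ge40h$. The distance from one of the points to the convex hull of the others is $1-\cos(2\pi/m)\ge8h$.

In the $\xi$-plane, let $I_c$ be the disk of radius $h$ around $\omega_c$. Let $J_k$ be the convex hull of the disks $I_c$ with $k\in S_c$. Then
\begin{equation}\label{eq:labels}
I_c\subseteq J_k\quad\text{if }k\in S_c,\qquad\dist(I_c,J_k)\ge6h\quad\text{otherwise}.
\end{equation}
Let $O_b=\{x:(-1)^{b_i}x_i\ge2h\text{ for all }i\}$. Its Gaussian measure is at least $2^{-n}(1-2h)^n\ge2^{-n-1}$. If $u_k$ is required to be independent of a bit, define $O_b^k$ by dropping the condition $i=j(k)$. Otherwise let $O_b^k=O_b$. The \emph{tubes} and \emph{plates} are
\begin{align*}
\mathcal T_{k,b}&=\{3h\le|y-\omega_k|\le4h\}\times J_k\times O_b^k,\\
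\mathcal P_{c,b}&=\{|y-\omega_k|\ge3h\text{ for all }k\in S_c\}\times I_c\times O_b,\qquad b\in E_c .
\end{align*}
For each such set $X$, let $X^+$ be the product of the $h$-neighborhoods of its three factors. Let $\zeta_X$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $X$ and to $0$ outside $X^+$. We take it to be a product of polynomially many explicit one-dimensional cutoffs; for $J_k$, use $\Or(1/h)$ supporting half-planes. For $\Lambda\ge1$, define
\begin{equation}\label{eq:W}
W=\Lambda\prod_X(1-\zeta_X),
\end{equation}
where $X$ runs over the distinct tubes and plates.

Thus $0\le W\le\Lambda$. We have $W=0$ on every tube and plate, and $W=\Lambda$ outside their enlargements. Near any point only $\Or(m)$ factors differ from $1$, and these are found by reading the signs of $x$. So $G,L\le\Lambda\poly(m)$, and $W$ and $\nabla W$ are efficiently computable. At most one plate is relevant near any point. Hence $W$ and all its derivatives there are determined by at most one oracle call.

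\subsection{The capacity measures the acceptance probability}
\begin{prop}\label{prop:cap}
There is an absolute constant $C_0\ge1$ such that the potential~\eqref{eq:W} satisfies
\[
m^{-C_0}a\le\ZZ\le m^{C_0}\big(a+e^{-\Lambda}\big).
\]
\end{prop}
\begin{proof}
\emph{Upper bound.} Let $\rho_0$ be a smooth $2$-form on the $y$-plane with integral $1$, supported in $\{|y|\le h\}$ and of size $\Or(h^{-2})$. Let $\rho_k$ be its translate by $\omega_k$. With $\iota$ denoting contraction, the $1$-form
\[
\tau_k=-\int_0^1\iota_{\omega_k}\rho_0(\cdot-t\omega_k)\,\ud t
\]
satisfies $\ud\tau_k=\rho_k-\rho_0$ by Cartan's formula. It is supported within distance $h$ of $[0,\omega_k]$, so it avoids the enlarged tubes of all other unknowns. This is the step that needs two unstable directions.

Choose a smooth $\chi\colon\RR\to[0,1]$ with $\chi(t)+\chi(-t)=1$, $\chi=1$ on $[h,\infty)$ and $|\chi'|=\Or(1/h)$. The functions $\chi_b(x)=\prod_i\chi((-1)^{b_i}x_i)$ form a partition of unity, and each has Gaussian mean $2^{-n}$. Let $\eta_k(\xi)$ be a cutoff equal to $1$ within distance $h$ of $J_k$ and to $0$ beyond distance $2h$, with gradient $\Or(1/h)$. Take the assignment of Lemma~\ref{lem:system}(1), and put
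\[
F_k(\xi,x)=\eta_k(\xi)\sum_bu_k(b)\chi_b(x),
\]
\[
\theta=\rho_0+\sum_k\ud(F_k\tau_k)=\Big(1-\sum_kF_k\Big)\rho_0+\sum_kF_k\rho_k+\sum_k\ud F_k\wedge\tau_k .
\]
This form is closed and has flux $1$ through every $y$-plane. Jensen's inequality gives $\int F_k^2\gamma\le\|u_k\|^2$. Applied to the undifferentiated factors of $\chi_b$, it also gives $\int|\partial_iF_k|^2\gamma=\Or(h^{-2})\|u_k\|^2$ for each coordinate. As $\theta$ is supported in $\{|y|\le2\}$, it follows that $\|\theta\|_{V_0}^2\le\poly(m)$ and $\theta\in\cC$.

On $\mathcal T_{k,b}^+$, the function $F_k$ is constant. All the $\rho_l$, and all $\tau_l$ with $l\ne k$, vanish there. So $\theta=0$ on $\mathcal T_{k,b}^+$. On $\mathcal P_{c,b}^+$, \eqref{eq:labels} shows that $F_k=u_k(b)$ for $k\in S_c$ and $F_k=0$ otherwise. So there
\[
\theta=\Big(1-\sum_{k\in S_c}u_k(b)\Big)\rho_0 .
\]
The $x$-factor of $\mathcal P_{c,b}^+$ has Gaussian measure at most $2^{-n}$. Since $W=\Lambda$ outside the enlargements,
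\[
\ZZ\le\|\theta\|_V^2\le\Or(h^{-2})\Res(u)+e^{-\Lambda}\|\theta\|_{V_0}^2\le\poly(m)\big(a+e^{-\Lambda}\big).
\]

\emph{Lower bound.} Now let $\theta$ be the minimizer, which is smooth by elliptic regularity. Write $\theta_{12}$ for its $\ud y_1\wedge\ud y_2$ coefficient and $\theta'_{ij}$ for its $\ud y_i\wedge\ud w_j$ coefficient. Closedness gives $\partial_{w_j}\theta_{12}=\partial_{y_2}\theta'_{1j}-\partial_{y_1}\theta'_{2j}$. For $\phi\in C_c^\infty(\RR^2)$, the flux $\Theta_\phi(w)=\int\phi\,\theta_{12}\,\ud y$ therefore satisfies
\begin{equation}\label{eq:flux}
|\nabla\Theta_\phi|\le\int|\nabla\phi||\theta|\,\ud y .
\end{equation}
For any set $D$ in the $y$-plane, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\Big(\int_D|\theta|\,\ud y\Big)^2\le\int_D|\theta|^2\gamma(y)^{-1}\,\ud y .
\end{equation}
Let $\phi\uparrow1$ with $\|\nabla\phi\|_\infty\to0$. Then~\eqref{eq:flux} and~\eqref{eq:cs} show that $\int\theta_{12}\,\ud y$ is almost everywhere constant in $w$. The constant is $1$ because $\theta\in\cC$.

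Let $\phi_k$ be a cutoff equal to $1$ for $|y-\omega_k|\le3h$ and to $0$ for $|y-\omega_k|\ge4h$, with $|\nabla\phi_k|\le2/h$. Put $\Theta_k=\Theta_{\phi_k}$. Define $u_k(b)$ as the Gaussian average of $\Theta_k$ over $J_k\times O_b^k$. This is independent of $b_{j(k)}$ when required.

Write $\mathcal E(X)=\int_X|\theta|^2e^{-V_0}$. The standard Gaussian restricted to a convex set has Poincar\'e constant at most $1$~\cite{BGLbook}. With~\eqref{eq:flux} and~\eqref{eq:cs}, this gives
\[
\int_{J_k\times O_b^k}|\Theta_k-u_k(b)|^2\gamma(w)\,\ud w\le4h^{-2}\mathcal E(\mathcal T_{k,b}).
\]
Next, $1-\sum_{k\in S_c}\Theta_k=\int(1-\sum_{k\in S_c}\phi_k)\theta_{12}\,\ud y$. For $b\in E_c$, \eqref{eq:cs} then gives
\[
\int_{I_c\times O_b}\Big|1-\sum_{k\in S_c}\Theta_k\Big|^2\gamma(w)\,\ud w\le\mathcal E(\mathcal P_{c,b}).
\]
The set $I_c\times O_b$ lies in $J_k\times O_b^k$ for each $k\in S_c$, and has Gaussian measure at least $h^22^{-n}/8$. Therefore
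\[
\frac{h^2}8\,2^{-n}\Big|1-\sum_{k\in S_c}u_k(b)\Big|^2\le4\mathcal E(\mathcal P_{c,b})+16h^{-2}\sum_{k\in S_c}\mathcal E(\mathcal T_{k,b}).
\]
Sum over $b\in E_c$. For fixed $c$, the plates are disjoint, and every point lies in at most two of the listed tubes. Since $V=V_0$ on all these sets, the right side sums to $\Or(h^{-2})\ZZ$. Summing over $c$ gives $\Res(u)=\Or(mh^{-4})\ZZ$. Lemma~\ref{lem:system}(2) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:3}}
\begin{thm}\label{thm:3f}
There is a constant $C$ such that the following holds for every fixed $p\ge2$. Let $\mathcal W_d$ be the class of smooth $W$ on $\RR^d$ with $0\le W\le C\log d$ and $G,L\le d^C$.
\begin{enumerate}
\item On $\mathcal W_d$, quantum algorithms sample $\sigma$ and estimate $\log\ZZ$ to error $\epsilon$ in time $\poly(d,1/\epsilon)$, with no further promise.
\item Suppose a randomized classical algorithm, for all $W\in\mathcal W_d$, samples $\sigma$ to total variation error $1/10$, or estimates $\ZZ$ within a factor $2$ with probability $2/3$. Then it makes $2^{\Omega(d)}$ queries. This holds even if a query returns all derivatives of $W$ exactly.
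\item Given a number $\tau$ and a classical circuit evaluating $W\in\mathcal W_d$ and $\nabla W$, it is promise-BQP-complete to decide whether $\ZZ\ge2\tau$ or $\ZZ\le\tau$. A polynomial-time classical sampler with error $1/10$ for these inputs would imply $\mathrm{BPP}=\mathrm{BQP}$.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:stab}, the path $V_0+sW$ has gap at least $d^{-C}$. Theorem~\ref{thm:1f} gives part 1 and membership in BQP.

For hardness it suffices to treat $p=2$. Indeed, if $W$ ignores the additional unstable coordinates, the ground state acquires a Gaussian factor and $\ZZ$ is unchanged.

Use~\eqref{eq:W} with $\Lambda=20C_0\log m$. Suppose the circuit has $\ell=\Or(n^2)$ gates and satisfies either $a\ge1/2$ or $a\le e^{-\Lambda}$. For a suitable absolute constant $C$, we then have $sW\in\mathcal W_d$ for all $s\in[0,1]$. Proposition~\ref{prop:cap} gives
\begin{equation}\label{eq:sep}
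-\frac{\log\ZZ}\Lambda\le\frac1{10}\quad\text{if }a\ge\tfrac12,\qquad\qquad
-\frac{\log\ZZ}\Lambda\ge\frac9{10}\quad\text{if }a\le e^{-\Lambda}.
\end{equation}
An estimate of $\ZZ$ within a factor $2$ distinguishes the two cases.

A single sample also distinguishes them. Draw $s$ uniformly from $\{0,1/M,\dots,1-1/M\}$, with $M=\lceil100\Lambda\rceil$. Draw $Z$ from the distribution belonging to $sW$, and reject with probability $W(Z)/\Lambda$. By~\eqref{eq:TI}, the rejection probability is within $0.01$ of $-\Lambda^{-1}\log\ZZ$. With sampling error $1/10$, the answer is correct with probability at least $0.79$.

For part 3, amplify a BQP circuit until its error is exponentially small in the input length. Then add idle qubits until $n\ge\ell$, and apply~\eqref{eq:sep}.

For part 2 we use Forrelation. Given oracles $f_1,f_2\colon\{0,1\}^k\to\{\pm1\}$, let
\[
\varphi=2^{-3k/2}\sum_{b,b'}f_1(b)(-1)^{b\cdot b'}f_2(b').
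\]
Distinguishing $\varphi\ge3/5$ from $|\varphi|\le1/100$ takes $\Omega(2^{k/2}/k)$ randomized queries~\cite{AA}. A circuit of our type with $k+1$ qubits and $\Or(k)$ gates accepts with probability $\varphi^2$. To amplify it in little space, alternately measure ``the circuit accepts'' and ``the state is the initial state''. Consecutive outcomes agree independently with probability $\varphi^2$~\cite{MW}. Record $\Or(k)$ outcomes in fresh qubits by controlled flips, and let $\mathcal F$ test the number of agreements against a threshold.

This gives error $2^{-k}$ with $n=\Theta(k)$ and $\ell=\Or(k^2)$. For large $k$ the error is below $e^{-\Lambda}$, so~\eqref{eq:sep} applies. Each query to $sW$ is simulated with at most one query to $f_1$ or $f_2$. Hence the classical algorithm makes $\Omega(2^{k/2}/k)=2^{\Omega(d)}$ queries. Idle qubits cover all large $d$.
\end{proof}

\begin{rem}
A sample can also display the answer to a search problem. Suppose $a\ge1/2$, and let $W'$ be the potential obtained when $\mathcal F$ is replaced by the empty set. Then $0\le W'-W\le\Lambda$, and $W'=W$ unless the sign pattern of $x$ lies in $\mathcal F$. Proposition~\ref{prop:cap} gives $\log(\ZZ/\ZZ')\ge\Lambda-2C_0\log m-\log2\ge\frac45\Lambda$. Apply Lemma~\ref{lem:path} to $(1-s)W+sW'$. For uniform $s$, the sign pattern of a sample lies in $\mathcal F$ with probability at least $4/5$. For a factoring circuit, the signs of the sampled coordinates then spell out a factor.
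\end{rem}

\end{document}
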